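# Unique Local Minima Below the Optimal Rank in Gaussian Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint $\operatorname{rank}X\le p$ is added to a semidefinite program of order $n$ with a Gaussian cost, a trace constraint, and $m-1$ Gaussian constraints satisfied by the identity, where $(\log n)^5\le m\le n^2/(\log n)^5$. It is shown that for each $p\ge m^{3/4}n^{-1/2}(\log n)^{14}$ the resulting nonconvex problem has, with probability tending to one, exactly one second-order critical point, and hence exactly one local minimizer. For $m\ge n^{1/3}(\log n)^4$, the solution of the semidefinite program itself has rank about $0.932\,m^{3/5}n^{-1/5}$. Between these two scales, local optimality implies global optimality although the convex relaxation is not exact. The exponents are sharp for the expected number of local minimizers: if $m/n\ll p\le m^{3/4}n^{-1/2}(\log n)^{-2}$, this number is at least $\exp((\frac1{24}-o(1))\,m^3/(np)^2)$. The proofs rest on an exact formula for the expected number of second-order critical points.

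## 1. Rank Constraints and Complementarity

We work in the space $\mathcal S^n$ of real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}AB$ and norm $|\cdot|$. Consider the semidefinite program (SDP)

$$\min\ C\bullet X\quad\text{s.t.}\quad A_k\bullet X=b_k,\ \ k=1,\dots,m;\quad X\succeq0, \tag{1}$$

and, for $1\le p<n$, its rank-constrained version

$$\min\ C\bullet X\quad\text{s.t.}\quad X\text{ is feasible for (1)},\quad \operatorname{rank}X\le p. \tag{2}$$

The substitution $X=YY^T$, $Y\in\mathbf R^{n\times p}$, turns (2) into the factorized problem of Burer and Monteiro [BM03]. Write $L=\log n$. Two assumptions are in force throughout.

**Assumption 1.** $A_1=I$, the matrices $C,A_2,\dots,A_m$ are independent standard Gaussian vectors of $\mathcal S^n$, and $b_k=\operatorname{tr}A_k$.

**Assumption 2.** $n\to\infty$ and $L^5\le m\le n^2/L^5$.

Any SDP with a compact, strictly feasible constraint set can be written with $A_1=I$ and $b_k=\operatorname{tr}A_k$, by a congruence that moves its analytic center to $I$. Assumption 1 draws the remaining constraints and the cost direction uniformly.

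The letter $c$ denotes small positive absolute constants, and $\lesssim$ is inequality up to an absolute constant. We put $h=m/(np)$.

**Definition 1.** A feasible point $X=YY^T$ of (2) is *second-order critical* if some $Z=C-\sum y_kA_k$ satisfies

$$XZ=0,\qquad Z\bullet VV^T\ge0\ \text{ for all }V\in\mathbf R^{n\times p}\text{ with }\operatorname{tr}(A_kYV^T)=0,\ k=1,\dots,m. \tag{3}$$

The number of such matrices $X$ is denoted by $N_p$.

Complementarity is retained here, but $Z$ need not be positive semidefinite. If $Z$ has $\nu$ negative eigenvalues, the form in (3) is negative definite on a space of dimension $p\nu$. Hence

$$p\nu\le m. \tag{4}$$

Following Alizadeh, Haeberly and Overton [AHO97], a feasible $X$ is *primal nondegenerate* if the manifold of matrices of the same rank meets the affine constraint space transversally at $X$. For rank $p$ this requires $p\ge m/n$.

**Lemma 1.** (a) *Almost surely, (1) has a unique solution, every local minimizer of (2) is second-order critical, and every second-order critical point of rank less than $p$ solves (1).*

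(b) *If $h\le c$, then with probability at least $1-e^{-cn^2}$ problem (2) is feasible and every second-order critical point has $\operatorname{tr}Z>0$.*

*Proof.* (a) Almost every linear function has a unique minimizer on a compact convex set. On the singular positive semidefinite matrices of trace $n$ and given rank, the map $(X,A_2,\dots,A_m)\mapsto(A_k\bullet(X-I))_{k\ge2}$ is a submersion. By the transversality theorem [GP74], almost surely every feasible point is primal nondegenerate. This says that the constraint gradients with respect to $Y$ are independent, so local minimizers satisfy (3). If $Yw=0$ with $w\ne0$, the choices $V=vw^T$ give $Z\succeq0$, so $X$ solves (1).

(b) Let $z$ range over combinations, with unit coefficient vector, of the traceless parts of $C,A_2,\dots,A_m$. The nuclear norm is $\sqrt n$-Lipschitz and has Gaussian mean at least $cn^{3/2}$. Gordon's inequalities [Gor88] therefore give $\mathbf E\min\|z\|_*\ge cn^{3/2}-\sqrt{nm}$ and $\mathbf E\max|z|\le n+\sqrt m$. By Gaussian concentration, with probability $1-e^{-cn^2}$ every such $z$ has $\|z\|_*\ge c\sqrt n\,|z|$. Its negative eigenvalues sum to $-\|z\|_*/2$, so there are at least $cn$ of them. By (4), no $Z$ with $\operatorname{tr}Z\le0$ whose traceless part is a nonzero multiple of such a $z$ can satisfy (3). This proves the second assertion.

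For feasibility, minimize $\sum_{k\ge2}y_k^2$, where $y_k=A_k\bullet(YY^T-I)$, subject to $\operatorname{tr}YY^T=n$. At a minimizer, some $Z=\sum_{k\ge2}y_kA_k-y_1I$ satisfies (3), and $-\operatorname{tr}Z=Z\bullet(YY^T-I)=\sum_{k\ge2} y_k^2$. The minimum must therefore be zero. $\square$

## 2. Uniqueness and Multiplicity

Let $r^*$ be the rank of the solution of (1), and put

$$p_c=m^{3/4}n^{-1/2},\qquad \bar r=\left(\tfrac52\right)^{3/5}\left(\tfrac2{3\pi}\right)^{2/5}m^{3/5}n^{-1/5}.$$

Our results are the following three theorems, all under Assumptions 1 and 2.

**Theorem 1.** *Let $p=p(n)\ge L^{14}p_c$. Then $\mathbf EN_p\to1$ and $\mathbf P(N_p=1)\to1$. Thus, with probability tending to one, the global minimizer of (2) is its only second-order critical point and its only local minimizer.*

**Theorem 2.** *Let $m\ge n^{1/3}L^4$. Then $r^*/\bar r\to1$ in probability. If moreover $L^{14}p_c\le p=o(\bar r)$, then with probability tending to one the matrix $Z$ at the minimizer of (2) has $(1+o(1))\frac2{3\pi}nh^{3/2}$ negative eigenvalues.*

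**Theorem 3.** *Let $h\to0$ and $p\le p_c/L^2$. Then the expected number of strict local minimizers of (2) is at least*

$$\exp\Big(\big(\tfrac1{24}-o(1)\big)\frac{m^3}{n^2p^2}\Big).$$

Nondegeneracy confines $r^*$ to an interval running roughly from $m/n$ to $\sqrt{2m}$ [AHO97, Pat98], and [AHO97] asks where in this interval the rank of a random problem falls. The theorems identify two distinguished scales in the interval:

| Order of $p$ | What begins there | Case $m=n$ |
|---|---|---|
| $m/n$ | (2) is feasible | $1$ |
| $m^{3/4}n^{-1/2}$, up to logarithms | the expected number of local minimizers tends to one | $n^{1/4}$ |
| $m^{3/5}n^{-1/5}$ | (1) and (2) have the same solution | $n^{2/5}$ |
| $m^{1/2}$ | dimension counting excludes spurious points | $n^{1/2}$ |

**Example.** For $p=1$, (2) is a random quadratically constrained quadratic program. If $n^{1/3}L^4\le m\le n^{2/3}/L^{19}$, then with probability tending to one it has a single local minimizer up to sign, and its semidefinite relaxation is not exact. If $n^{2/3}L^3\le m=o(n)$, its expected number of local minimizers is superpolynomial.

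We now compare these statements with earlier work. Boumal, Voroninski and Bandeira [BVB20] exclude spurious second-order critical points for almost every cost when $p(p+1)/2>m$. Waldspurger and Waters [WW20] improve this to $p(p+1)/2+p>m$ and show that, for a guarantee covering almost every cost, little more is possible. Smaller $p$ suffices for synchronization-type problems whose relaxation has a low-rank solution [BBV16, RW24]. All these guarantees identify a critical point with a solution of (1), so they cannot apply when $p<r^*$.

For $p<r^*$ and diagonal constraints, Mei, Misiakiewicz, Montanari and Oliveira [MMMO17] bound the objective gap at local minimizers. For diagonal constraints and orthogonally invariant costs, Esfandiari and Hajiaghayi [EH27] determine $r^*$ and the optimal value under proportional rank caps. Their Gaussian rank constant agrees with that of $\bar r$ at $m=n$. Neither paper shows that local minimizers of (2) are global.

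Theorem 1 concerns each $p$ separately and gives no running time bound. Theorem 3 concerns the expectation. We do not prove that a typical instance with $p\ll p_c$ has several local minimizers.

## 3. Curvature and Counting

The use of the Kac–Rice formula to count local minima, and to show that a landscape has only one, comes from the theory of spin glasses [ABC13, FL14]. Amelunxen and Bürgisser [AB15] expressed the rank distribution of a related Gaussian SDP through eigenvalue integrals. Here we must also allow $Z$ to be indefinite.

Let $M=p(n-p)$ and $\kappa=m-p(p+1)/2$, and suppose that $\kappa\ge0$. Regard $q\in\mathbf R^M$ as a diagonal quadratic form, and let $B$ be a $\kappa\times M$ standard Gaussian matrix. Put

$$P_q=\det(BB^T)\det(q|_{\ker B})=\sum_{|J|=\kappa}(\det B_J)^2\prod_{e\notin J}q_e,\qquad \Phi(q)=\frac{\mathbf E\big[P_q;\ q|_{\ker B}\succeq0\big]}{\kappa!}.$$

The function $\Phi$ is nondecreasing in each coordinate, and it vanishes if more than $\kappa$ coordinates are negative. Write $\chi(t)=\prod_e(t+q_e)=\sum_l\chi_lt^l$. Then $\mathbf EP_q=\kappa!\,\chi_\kappa$. In particular, $\Phi(q)\le\chi(1)$ for $q\ge0$.

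The next lemma uses a duality of the kind known for characteristic polynomials of real random matrices [BH01].

**Lemma 2.** *For every $q$,*

$$\Phi(q)\le\frac{(\mathbf EP_q^2)^{1/2}}{\kappa!}\le\int_{-\pi}^{\pi}(1+\sqrt m|\theta|)^4\,|\chi(e^{i\theta})|\,d\theta. \tag{5}$$

*Let $t>0$ with all $t+q_e>0$, and put $D_e=t/(t+q_e)$ and $v=\sum_eD_e(1-D_e)$. As $v\to\infty$,*

$$\frac{(\mathbf EP_q^2)^{1/2}}{\kappa!}\le(1+o(1))\,\frac{\kappa+2}{v}\,\frac{t^{-\kappa}\chi(t)}{\sqrt{2\pi v}}. \tag{6}$$

*Proof.* If $|J\setminus J'|=j$, orthogonalizing the common columns first gives

$$\mathbf E(\det B_J)^2(\det B_{J'})^2=j!^2\prod_{l=j+1}^\kappa l(l+2)=\kappa!^2\,\frac{(\kappa+1)(\kappa+2)}{(j+1)(j+2)}.$$

The monomial belonging to $(J,J')$ has coefficient $\binom{2j}{j+l}$ in $\chi_{\kappa+l}\chi_{\kappa-l}$. Moreover,

$$3\tbinom{2j}j-4\tbinom{2j}{j+1}+\tbinom{2j}{j+2}=\tbinom{2j}j\frac6{(j+1)(j+2)}.$$

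Consequently

$$\begin{aligned}\frac{\mathbf EP_q^2}{\kappa!^2}&=\frac{(\kappa+1)(\kappa+2)}6\big(3\chi_\kappa^2-4\chi_{\kappa+1}\chi_{\kappa-1}+\chi_{\kappa+2}\chi_{\kappa-2}\big)\\&=\frac{(\kappa+1)(\kappa+2)}{12\,t^{2\kappa}}\iint|e^{i\theta}-e^{i\theta'}|^4\chi(te^{i\theta})\chi(te^{i\theta'})e^{-i\kappa(\theta+\theta')}\frac{d\theta\,d\theta'}{(2\pi)^2}.\end{aligned}$$

For (5), take $t=1$ and use $\sqrt m|\theta-\theta'|\le(1+\sqrt m|\theta|)(1+\sqrt m|\theta'|)$.

For every real $D$ we have $|1+D(e^{i\theta}-1)|^2=1-2D(1-D)(1-\cos\theta)$. Hence

$$|\chi(te^{i\theta})|\le\chi(t)\,e^{-v(1-\cos\theta)}. \tag{7}$$

Laplace's method now gives (6), since independent $N(0,1/v)$ variables satisfy $\mathbf E(\theta-\theta')^4=12/v^2$. $\square$

By a *configuration* we mean $g\in\mathbf R^n$ with $g_1>\dots>g_p$ and $g_{p+1}>\dots>g_n$. No order is imposed between the two groups. In expressions involving both groups, $i\le p<j$. Let $\Delta$ denote the absolute Vandermonde product, and define

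$$d\mu=\mathcal Z_n^{-1}\Delta(g_1,\dots,g_p)\,\Delta(g_{p+1},\dots,g_n)\,e^{-n|g|^2/4}dg,\qquad d_{ij}=g_i-g_j,\qquad\Pi(g)=\prod_{i,j}|d_{ij}|.$$

Here $\mathcal Z_l$ is the integral of $\Delta(x)e^{-n|x|^2/4}$ over decreasing $x\in\mathbf R^l$. Integration against $\Pi\,d\mu$ means taking the expectation over the spectrum of the Gaussian orthogonal ensemble (GOE), scaled to $[-2,2]$, and summing over all choices of $p$ eigenvalues as the first group.

For $a\in\mathbf R$, and with $\bar g$ the mean of all $n$ coordinates, put

$$\lambda_i=g_i-a,\qquad\omega_j=a-g_j,\qquad S=\sum_{i\le p}(g_i-\bar g),\qquad\Theta=\Phi\big((\omega_j/\lambda_i)_{ij}\big)\prod_i\lambda_i^{n-p}.$$

Let $N_p^+$ count the second-order critical points of rank exactly $p$ with $\operatorname{tr}Z>0$.

**Theorem 4.** *Almost surely, the second-order critical points of rank $p$ are finite in number and are strict local minimizers. There are none if $\kappa<0$. If $\kappa\ge0$, then*

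$$\mathbf EN_p^+=\iint_{\lambda_p>0,\ \sum\omega_j>0}\frac n2\,S\,\Theta\ da\,d\mu. \tag{8}$$

*The identity remains valid if we prescribe the number $\nu$ of negative eigenvalues of $Z$ on the left and of negative $\omega_j$ on the right.*

*Proof.* Let $E$ be the space of traceless matrices, $N$ its dimension, and $\varphi$ its standard Gaussian density. Put $\ell=m-1$, replace $C$ by its traceless part, and let $\mathcal A:E\to\mathbf R^\ell$ be given by $A_2,\dots,A_m$. Consider the manifold

$$\mathcal M=\{x=X-I:\ X\succeq0,\ \operatorname{rank}X=p,\ \operatorname{tr}X=n\}\subset E.$$

Its normal vectors at $x$ are the traceless parts $z$ of the matrices $Z$ with $XZ=0$. In a common eigenbasis of $X$ and $Z$, the tangent space $T$ splits into the traceless upper left blocks, of dimension $f=p(p+1)/2-1$, and the off-diagonal blocks, of dimension $M$. Differentiating $Z\bullet(Y+\epsilon V)(Y+\epsilon V)^T$ twice shows that the Hessian of $z\bullet x$ on $\mathcal M$ vanishes on the first summand, which we call flat. On the second it is diagonal, with entries $q_{ij}=Z_{jj}/X_{ii}$.

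We count critical points of the Gaussian field $C\bullet x-y^T\mathcal Ax$ on $\mathcal M\times\mathbf R^\ell$. They are given by $\mathcal Ax=0$ and $z=C-\mathcal A^*y\perp T$. Condition (3) says that the above Hessian is positive semidefinite on $T\cap\ker\mathcal A$.

The gradient of the field is a nondegenerate Gaussian vector at each point. By transversality, all critical points are almost surely nondegenerate. They form a semialgebraic set, so there are finitely many. Nondegeneracy is impossible if $f>\ell$, that is, if $\kappa<0$. This proves the first assertions.

We apply the Kac–Rice formula [AW09, Chapter 6], conditioning also on the normal vector $z$. Put

$$\hat x=x/|x|,\qquad w=(1+|y|^2)^{1/2},\qquad\beta=|P_T\hat x|^2,$$

where $P_T$ is the orthogonal projection onto $T$. The density of $\mathcal Ax$ at zero is $(2\pi)^{-\ell/2}|x|^{-\ell}$. Given $\mathcal Ax=0$, the vector $z$ has variance $1$ along $\hat x$ and $w^2$ in the orthogonal directions. Substitute $wz$ for $z$, and then put $\zeta=-z\bullet\hat x=\operatorname{tr}Z/|x|$.

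Rotate $\mathbf R^\ell$ so that $y$ lies along the first axis, and multiply the first row of $\mathcal A|_T$ by $w$. Conditionally, the rows are then independent Gaussian vectors with covariance $I-(P_T\hat x)(P_T\hat x)^T$. The first has mean $-|y|\zeta P_T\hat x$, and the others are centered. The vector $P_T\hat x$ is flat. Thus, in a suitable basis, one flat column has expected squared length

$$\ell(1-\beta)+\beta|y|^2\zeta^2, \tag{9}$$

and all other columns are independent standard Gaussian vectors.

Eliminate the flat columns from the bordered Hessian. This produces their Gram determinant, whose mean is (9) times $(\ell-1)!/\kappa!$, multiplied by an independent copy of $P_q$. The same expression holds for $p=1$, where $f=\beta=0$.

The density, the substitution and the determinant contribute the powers $w^{1-N}$, $w^{N-f-M}$ and $w^{f+M-\ell-2}$. So $\mathbf EN_p^+$ is the integral, over $x,y,z$ with $\zeta>0$, of

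$$|x|^{-\ell}\varphi(z)\Phi(q)\cdot\frac{(\ell-1)!}{(2\pi)^{\ell/2}}\,w^{-\ell-1}e^{-|y|^2\zeta^2/2}\big[\ell(1-\beta)+\beta|y|^2\zeta^2\big].$$

The function $w^{-\ell-1}$ is a multiple of the Cauchy density, whose Fourier transform is $e^{-|\cdot|}$. With the duplication formula for $\Gamma$, this gives

$$\frac{(\ell-1)!}{(2\pi)^{\ell/2}}\int w^{-\ell-1}e^{-|y|^2\zeta^2/2}dy=\int_0^\infty\tau^{\ell-1}e^{-\tau^2/2-\tau\zeta}d\tau.$$

Apply $\ell(1-\beta)-\beta\zeta\partial_\zeta$ to both sides. After an integration by parts, the integrand on the right acquires the factor $(1-\beta)\tau^2+\tau\zeta$. Set $\tau=t|x|$ and use $(1-\beta)|x|^2=n(n-p)/p$. We obtain

$$\mathbf EN_p^+=\int_{\mathcal M}\int_{\operatorname{tr}Z>0}\int_0^\infty t^\ell\Big(\frac{tn(n-p)}p+\operatorname{tr}Z\Big)\varphi(tx-z)\,\Phi(q)\,dt\,dz\,dx. \tag{10}$$

For fixed $t$, the map $(x,z)\mapsto G=tx-z$ has Jacobian $t^f\prod|t+q_{ij}|$. Also $G=tX-Z+aI$ with $a=\operatorname{tr}Z/n-t$. A preimage $(x,z,t)$ of a matrix $G$ with simple spectrum $g$ is therefore specified by $a$ and a choice of $p$ eigenvalues. The nonzero eigenvalues of $tX$ and $Z$ are then the $\lambda_i$ and the $\omega_j$.

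By homogeneity, $t^\ell\Phi(q)$ divided by the Jacobian equals $\Theta/\Pi$. Since $tn=\sum\lambda_i$, we have $|dt|=(p/n)\,da$, and

$$\frac pn\Big(\frac{tn(n-p)}p+\operatorname{tr}Z\Big)=\frac{(n-p)\sum\lambda_i+p\sum\omega_j}n=S.$$

Finally, add an independent Gaussian trace to $G$ and multiply $g$ and $a$ by $\sqrt{2/n}$. This gives (8). $\square$

The variable $t$ in (10) is auxiliary, and we can fix it. Let $\Lambda=\sum\lambda_i$ and

$$H(g,a)=\frac n2\sum_{i\le p}\lambda_i(g_i-\bar g)=\frac n2\Big(|\lambda|^2-\frac{\Lambda^2}n\Big)+\frac\Lambda2\sum_j\omega_j. \tag{11}$$

Let $\mathcal D$ be the set of configurations for which $H(g,a)=m$ has a solution $a$ with $\lambda_p>0$, $\sum\omega_j>0$ and $p\nu\le m$. The solution is unique because $\partial_aH=-nS/2<0$. On $\mathcal D$ we always use this value of $a$.

**Lemma 3.** *With $\xi=\min(1,\,n|\lambda|^2/(2m))$, and uniformly in $p$,*

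$$\mathbf EN_p^+\le(1+o(1))\sqrt{2\pi m}\int_{\mathcal D}(1+\xi)\,\Theta\,d\mu.$$

*The same holds with $\nu$ prescribed on both sides.*

*Proof.* The measure in (8) is $\Theta\,dH\,d\mu$. In the variables of (10), $H=t^2|x|^2+t\operatorname{tr}Z$. Fix $(x,z)$, and let $t_0$ solve $H=m$. By convexity of $|tx-z|^2$, the density of $\log t$ at $t=yt_0$ is at most $y^m\max(1,y)e^{-m(y-1)}$ times its value at $t_0$. The integral of this bound against $dy/y$ is $(1+o(1))\sqrt{2\pi/m}$.

At $t_0$ we have $dH/d\log t=m+t_0^2|x|^2\le m(1+\xi)$. So the mass of the fiber over $(x,z)$ is at most $(1+o(1))\sqrt{2\pi m}\,(1+\xi)$ times its density with respect to $H$ at $H=m$. Integrate over this level set. $\square$

## 4. Regularity and Translation

We shall show that the integral in Lemma 3 is carried by configurations whose first group consists of the $p$ largest points. The eigenvalue spacing at the boundary between the groups is then of order

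$$s=n^{-2/3}p^{-1/3}.$$

The integral (5) blurs the differences $d_{ij}$ on the scale $h/\sqrt m$. The threshold $p_c$ is where these two lengths agree:

$$\frac h{s\sqrt m}=\Big(\frac{p_c}p\Big)^{2/3}. \tag{12}$$

Let $\sigma$ be the semicircle law on $[-2,2]$ and $\rho$ its density. Define $\gamma(x)$ by $n\sigma(\gamma(x),2)=x$.

**Definition 2.** A vector $u\in\mathbf R^n$ is *$K$-regular* if, with $y_l=(|u_l|-2)_+$,

$$\sup_x\big|\#\{l:u_l>x\}-n\sigma(x,\infty)\big|\le K,\qquad n\sum_l\big(y_l^{3/2}+y_l^2\big)\le K^2. \tag{13}$$

Let $K(u)$ be the least $K\ge L^2$ for which this holds.

A $K$-regular vector has mean $O(K/n)$. If it is arranged in decreasing order, then

$$u_l\ge\gamma(l-1+K)\quad(l-1+K<n),\qquad u_l\le\gamma(l-K)\quad(l>K). \tag{14}$$

We need Gaussian tails for $K(u)$. The proof is a variant of the loop equation method of Bourgade, Mody and Pain [BMP22].

**Lemma 4.** *The GOE spectrum $u$ satisfies $\mathbf P(K(u)>K)\le e^{-cK^2/L^2}$ for all $K\ge L^2$.*

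*Proof.* For the first condition in (13) we may assume $K\le n$. We may also assume $\max|u_l|\le n$, which fails with probability at most $e^{-cn^3}$.

Let $\psi$ be smooth with $|\psi'|\le\frac12$. Let $\psi_{kl}$ be its divided differences at $u$, with $\psi_{ll}=\psi'(u_l)$. The substitution $u_l\mapsto u_l+\psi(u_l)$ gives

$$\mathbf E\exp\Big(\sum_{k\le l}\log(1+\psi_{kl})-\frac n2\sum u_l\psi(u_l)-\frac n4\sum\psi(u_l)^2\Big)=1.$$

For $z$ with $\eta=\operatorname{Im}z>0$, put

$$F=z-\frac2n\sum\frac1{z-u_l},\qquad F_0=z-2\int\frac{d\sigma(x)}{z-x}=\sqrt{z^2-4},\qquad U=\frac{n\operatorname{Im}F}\eta=n+2\sum\frac1{|z-u_l|^{2}}.$$

Take $\psi(x)=\operatorname{Re}\frac\theta{z-x}$, with $\theta$ complex and $|\theta|\le\eta^2/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the exponent is at least

$$\tfrac18n^2\operatorname{Re}\big(\theta(F^2-F_0^2)\big)-|\theta|^2U^2-1.$$

Let $k=cK/L$. Apply Markov's inequality on a net of polynomial size. With probability $1-n^{O(1)}e^{-k^2}$, this expression is at most $2k^2$ for all such $\theta$ and all $z$ with $|z|\le n^3$ and $\eta\ge n^{-2}$. Choose $|\theta|=\min(\eta^2/2,k/U)$ with the best argument. Then

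$$|F^2-F_0^2|\lesssim\delta\operatorname{Im}F+\delta^2,\qquad\delta=\frac k{n\eta}.$$

Both $F$ and $F_0$ lie in the upper half-plane, so $|F+F_0|\ge\operatorname{Im}F+\operatorname{Im}F_0$. It follows that $|\operatorname{Im}(F-F_0)|\lesssim k/(n\eta)$. This also holds for $|z|>n^3$, where $|F-F_0|\lesssim n/|z|^2$.

The gradient estimate for harmonic functions gives $|(F-F_0)'|\lesssim k/(n\eta^2)$ for $\eta\ge\eta_0=2n^{-2}$. Integrating from infinity, we get $|F-F_0|\lesssim k/(n\eta)$. Now integrate the real part along the vertical ray from $x+i\eta_0$:

$$\Big|\sum_l\arctan\frac{x-u_l}{\eta_0}-n\int\arctan\frac{x-x'}{\eta_0}\,d\sigma(x')\Big|\lesssim kL.$$

The arctangent is $\frac\pi2\operatorname{sgn}(x-x')+O(1/n)$ unless $|x-x'|\le1/n$. That interval contains $O(k)$ eigenvalues, by the bound on $\operatorname{Im}F$ at $\eta=1/n$. This proves the first condition.

For the second, let $\epsilon_l=n\big((u_l-2)_+^{3/2}+(u_l-2)_+^2\big)$, with $u$ in decreasing order. We have $\mathbf P(u_1\ge2+y)\lesssim e^{-cny^{3/2}}$ for $y\le1$ [LR10], and Gaussian concentration covers $y\ge1$. Thus $\mathbf Ee^{c\epsilon_1}\lesssim1$.

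Given $u_1,\dots,u_{l-1}$, the remaining eigenvalues have the eigenvalue density of a principal submatrix of order $n-l+1$, tilted by a decreasing function. The untilted density is log-supermodular. By the FKG inequality [KR80], the tilt lowers the mean of every increasing function. Together with interlacing, this gives $\mathbf E[e^{c\epsilon_l}\mid u_1,\dots,u_{l-1}]\lesssim1$. Hence

$$\mathbf P\Big(\sum_{l\le K}\epsilon_l>K^2/2\Big)\le e^{O(K)-cK^2}.$$

Under the first condition, at most $K$ eigenvalues exceed $2$. The lower edge is symmetric. $\square$

The next lemma bounds the change in the eigenvalue density when one group is translated.

**Lemma 5.** *Let $u$ be $K$-regular with $K\ge1$, let $p\le\sqrt{2m}$, and let $0<b\le Ks$. For a set $\mathcal I$ of $p$ indices, let $\iota$ count the pairs $i\in\mathcal I$, $j\notin\mathcal I$ with $u_i-u_j\le b$. Then*

$$\frac{nb}2\sum_{i\in\mathcal I}u_i-\sum_{\substack{i\in\mathcal I,\ j\notin\mathcal I\\u_i-u_j>b}}\frac b{u_i-u_j}\le\iota+O\Big(\frac{LKb}s\Big).$$

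*Proof.* We may take $K$ to be an integer and $u$ to be decreasing. The left side equals $\iota+bQ$, where

$$Q=\frac n2\sum_{i\in\mathcal I}u_i-\sum_{i\in\mathcal I,\,j\notin\mathcal I}\frac1{\max(u_i-u_j,b)}.$$

This is increasing in each $u_i$ and nonincreasing in each $u_j$, so it is largest for $\mathcal I=\{1,\dots,p\}$. Put $a_*=\gamma(p+K)-b$, or $a_*=-2$ if $p+K>n/2$. By (14),

$$Q\le n\sum_{i\le p}f(u_i),\qquad\text{where}\quad f(x)=\frac x2-\int_{x'<a_*}\frac{d\sigma(x')}{x-x'}.$$

The function $f$ is increasing, and $f(2+y)\lesssim\sqrt{2-a_*}+\sqrt y+y$ for $y\ge0$. At most $\min(p,K)$ of $u_1,\dots,u_p$ exceed $2$. By (13) and Hölder's inequality, $y_i=(u_i-2)_+$ satisfies

$$n\sum_{i\le p}(\sqrt{y_i}+y_i)\le(nK\min(p,K))^{2/3}+K\sqrt{np}\le2K/s.$$

If $K\ge p/2$, then $np\sqrt{2-a_*}\lesssim(p^{2/3}K^{1/3}+\sqrt{pK})/s\lesssim K/s$, and we are done.

Suppose that $K<p/2$. Then $n\sqrt{2-a_*}\lesssim1/s$, so the terms with $i\le K$ contribute $O(K/s)$. On $(a_*,2)$ we have

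$$f(x)=\text{p.v.}\int_{x'>a_*}\frac{d\sigma(x')}{x-x'}.$$

Thus $\int_{a_*}^2f\,d\sigma=0$ by antisymmetry. Since $\rho$ decreases on this interval, $f(x)\ge-\rho(a_*)\log\frac4{x-a_*}$. Finally, $\gamma(p-K)-a_*\lesssim Ks$. By (14),

$$n\sum_{K<i\le p}f(u_i)\le n^2\int_{\gamma(p-K)}^2f\,d\sigma=-n^2\int_{a_*}^{\gamma(p-K)}f\,d\sigma\lesssim s^{-2}\cdot KsL.\qquad\square$$

## 5. Ranks Above the Threshold

In this section $p\ge L^{14}p_c$. By (12) and Assumption 2,

$$h/\sqrt m\le sL^{-9},\qquad\max(h,\,s\sqrt m)\le(m/n^2)^{1/4}=o(1). \tag{15}$$

In the next two lemmas we also assume $\kappa\ge0$. Then $p\le\sqrt{2m}=o(n)$, and on $\mathcal D$ we have $\nu\le nh=o(n)$. Define

$$\mathcal G=\{g\in\mathcal D:\ g_p-g_{p+1}\ge sL^{-5},\ K(g)\le2L^2\}.$$

**Lemma 6.** $\sqrt m\int_{\mathcal D\setminus\mathcal G}\Theta\,d\mu\to0$.

*Proof.* By monotonicity of $\Phi$, we may raise each $\omega_j/\lambda_i$ to at least $-1$. Then (5) gives

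$$\Theta\le\int_{-\pi}^\pi(1+R)^4\prod_{i,j}f_{ij}\,d\theta,\qquad R=\sqrt m|\theta|,\qquad f_{ij}=\big|\lambda_ie^{i\theta}+\max(\omega_j,-\lambda_i)\big|. \tag{16}$$

Fix $\theta$. Put $b_0=(1+R)sL^{-4}$ and $\beta=2b_0/L$. For $b\in[b_0,2b_0]$, let $u$ be obtained from $g$ by adding $b$ to the first group. Note that $b=o(1)$ by (15). Call a pair *inverted* if $d_{ij}\le0$, and let $\iota$ be the number of inverted pairs. We compare $\prod f_{ij}$ with $\Pi(u)$.

If $\omega_j\ge0$, then $f_{ij}^2=d_{ij}^2-2(1-\cos\theta)\lambda_i\omega_j$. The product over these pairs is at most $e^{-c\theta^2v_+}\prod d_{ij}$, where

$$v_+=\sum_{i,j:\ \omega_j\ge0}\lambda_i\omega_j/d_{ij}^2.$$

If $\omega_j<0$, write $d=(d_{ij})_+$ and $l=\min(\lambda_i,-\omega_j)$. Then

$$f_{ij}^2\le d^2+\theta^2l(l+d)\le(1+\theta^2L^{-4})(d^2+2L^4\theta^2l^2).$$

There are at most $m$ such pairs, so the first factors contribute at most $e^{R^2/L^4}$. If $l\le L^2h$, the second factor is at most $d^2+\beta^2$, by (15). Call the pair *exceptional* if $l>L^2h$. By (11), $|\lambda|^2\le4m/n$, so an exceptional pair has $f_{ij}\le2\lambda_i\le n^3\beta$.

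Suppose that $\Lambda\le2m/n$. Then at most $2p/L^2$ of the $\lambda_i$ exceed $L^2h$. Each of the remaining indices $i$ is inverted with every $j$ for which $-\omega_j>L^2h$. So there are at most $4\iota/L^2$ exceptional pairs, and their factors $n^3$ multiply to at most $e^\iota$. If $\Lambda>2m/n$, we bound this product by $e^{3mL}$.

For $d>0$ and $\beta\le b/3$ we have

$$\sqrt{d^2+\beta^2}\le(d+b)\,e^{-b/(d+b)},$$

because $(1-y)^2+y^2/9\le e^{-2y}$ on $[0,1]$. This handles the pairs that are not inverted. For the inverted pairs, the average of $\log|d_{ij}+b|$ over $b\in[b_0,2b_0]$ is at least $\log(b_0/(2e))$. Jensen's inequality therefore gives

$$\beta^\iota\le(4e/L)^\iota\operatorname{avg}_b\prod_{\text{inverted}}|d_{ij}+b|.$$

Also $|g|^2\ge|u|^2-2b\sum_{i\le p}u_i$. Write $K=K(u)$, and apply Lemma 5 with $K+b/s$ in place of $K$. Together these bounds yield

$$e^{-n|g|^2/4}\prod f_{ij}\le\operatorname{avg}_b\Big[e^{-n|u|^2/4}\,\Pi(u)\,(4e^3/L)^\iota\,e^{\Gamma}\Big], \tag{17}$$

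where

$$\Gamma=O\Big(\frac{(1+R)(K+1+R)}{L^3}\Big)-c\theta^2v_++3mL\,\mathbf 1_{\{\Lambda>2m/n\}}.$$

We need two facts to estimate $\Gamma$. Both use that exactly $p+\nu=o(n)$ points of $u$ exceed $a$.

First, $\Lambda>2m/n$ implies $K\ge cn$. Indeed, $K<cn$ gives $a\ge3/2$ and $\bar g\le1/2$, and then $m=H\ge n\Lambda/2$.

Second, $K\le c\sqrt m$ implies $v_+\ge cm$. In this case $\bar g=o(1)$ and

$$2-o(1)\le a\le2+K/\sqrt{np}=2+o(1).$$

By (13), the indices with $\lambda_i>1$ contribute $O(K^2)\le m/2$ to $H$. The remaining $\lambda_i$ therefore sum to at least $m/(4n)$. At least $n/4$ of the $\omega_j$ lie in $[1,5]$, and the claim follows.

Since $R\le\pi\sqrt m$ and $mL\le n^2/L^4$, we conclude that

$$\Gamma\le O(K^2/L^3)\ \text{ always},\qquad\Gamma\le O(1)-cR^2\ \text{ if }K=L^2. \tag{18}$$

Insert (17) into (16), and change variables from $g$ to $u$. This gives

$$\sqrt m\int_{\mathcal D\setminus\mathcal G}\Theta\,d\mu\lesssim\int_0^{\pi\sqrt m}(1+R)^4\operatorname{avg}_b\mathbf E\sum_{\mathcal I}(4e^3/L)^\iota\, e^\Gamma\,\mathbf 1_{\{g\in\mathcal D\setminus\mathcal G\}}\,dR.$$

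Here $u$ is a GOE spectrum, and $\mathcal I$ runs over the choices of the first group. The number $\iota$ is at least the number $\operatorname{inv}\mathcal I$ of pairs $i\in\mathcal I$, $j\notin\mathcal I$ with $u_i<u_j$. The generating function of partitions gives, for small $z>0$,

$$\sum_{\mathcal I}z^{\operatorname{inv}\mathcal I}\le\prod_{l\ge1}(1-z^l)^{-1}=1+O(z).$$

By (18) and Lemma 4, the event $K>L^2$ contributes $o(1)$. On the event $K=L^2$, the range $R>L$ contributes $o(1)$, and the terms with $\iota\ge1$ contribute $O(1/L)$.

In the remaining case $g$ is decreasing and $b\le4s/L^3$. An interval of length $b$ above $g_p$ has $n\sigma$-mass at most one, so $K(g)\le L^2+1$. Hence $g\notin\mathcal G$ only if

$$0<u_p-u_{p+1}-b<sL^{-5}.$$

For fixed $u$, this holds for at most a fraction $1/L$ of the values of $b$. $\square$

**Lemma 7.** *Uniformly on $\mathcal G$,*

$$\sqrt{2\pi m}\,(1+\xi)\,\Theta\le(1+o(1))\,\Pi.$$

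*The same holds, with no lower bound on $p$, for $2L^2$-regular $g\in\mathcal D$ with $\nu=0$.*

*Proof.* In both cases $g$ is decreasing and $p+\nu=o(n)$. Regularity shows that $\bar g=o(1)$ and that $a,g_1,\dots,g_p$ are all $2+o(1)$. Thus

$$\max\lambda_i=o(1),\qquad\Lambda=(1+o(1))\,m/n,\qquad\xi=o(1).$$

Since $\int d\sigma(x)/(2-x)=1$, we also get $v_+\ge(1-o(1))\,n\Lambda$.

We apply (6) with $t=1$. Here $v=v_+-v_-$, where

$$v_-=\sum_{i,j:\ \omega_j<0}\Big(\frac{\omega_j^2}{d_{ij}^2}+\frac{|\omega_j|}{d_{ij}}\Big).$$

It remains to show that $v_-=o(m)$ on $\mathcal G$. The $O(L^4)$ pairs with $j-i\le8L^2$ have $d_{ij}\ge sL^{-5}$. By (14), the others have $d_{ij}\ge c(j-i)n^{-2/3}j^{-1/3}$. Summing gives $\sum d_{ij}^{-2}\lesssim L^{14}s^{-2}$.

A negative $\omega_j$ satisfies $|\omega_j|\le\lambda_p\le2h$. By (15), the first terms in $v_-$ therefore sum to $O(m/L^4)$. There are at most $m$ pairs, so the second terms sum to $O(m/L^2)$ by the Cauchy–Schwarz inequality. $\square$

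**Proof of Theorem 1.** For a decreasing GOE spectrum $g$, put

$$H_r=\frac n2\sum_{i\le r}(g_i-g_r)(g_i-\bar g),\qquad\hat r=\max\{r:H_r<m\}.$$

The sequence $H_r$ is increasing. A configuration in $\mathcal G$ has $a<g_p$, and hence $\hat r\ge p$. Lemmas 3, 6 and 7 give

$$\mathbf EN_p^+\le\mathbf P(\hat r\ge p)+o(1). \tag{19}$$

This is trivially true if $\kappa<0$.

Next apply Lemma 3 with rank $r$ and $\nu=0$. The left side is then $\mathbf P(r^*=r)$. On the right, up to a null set, $g_{r+1}<a<g_r$, so that $\hat r=r$. We use Lemma 7 for regular $g$. For the others we use $\Theta\le\Pi$, and their total contribution over all $r$ is $O(\sqrt m\,e^{-cL^2})$. Thus, for every set $\mathcal R$ of ranks,

$$\mathbf P(r^*\in\mathcal R)\le\mathbf P(\hat r\in\mathcal R)+o(1). \tag{20}$$

By Lemma 1(a), the number of second-order critical points of rank less than $p$ is $\mathbf 1_{\{r^*<p\}}$.

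Points of rank $p$ with $\operatorname{tr}Z\le0$ occur only if $p\le\sqrt{2m}$, and then with probability at most $e^{-cn^2}$. The first-order conditions are quadratic equations in the $np+m$ unknowns $(Y,y)$. By Milnor's bound [Mil64], their solution set has at most $3^{np+m}=e^{o(n^2)}$ components. Critical points of rank $p$ are isolated as matrices $X$, so distinct ones belong to distinct components. These points therefore contribute $o(1)$ to the expectation.

Adding (19) to (20) with $\mathcal R=\{r<p\}$, we get $\mathbf EN_p\le1+o(1)$. By Lemma 1, with probability $1-o(1)$ problem (2) has a global minimizer, so $N_p\ge1$. Both assertions follow. $\square$

**Proof of Theorem 2.** For $x=o(n)$ we have $2-\gamma(x)\sim(3\pi x/(2n))^{2/3}$. Let $g$ be decreasing and $2L^2$-regular. By (13), $\sum(g_l-2)_+\lesssim L^{10/3}n^{-2/3}$. Together with (14), this gives

$$H_r=(1+o(1))\,\tfrac25\big(\tfrac{3\pi}2\big)^{2/3}n^{1/3}r^{5/3}=(1+o(1))\,m\,(r/\bar r)^{5/3}$$

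whenever $L^2\ll r\ll n$. Our assumptions give $L^2\ll\bar r\ll n$. Hence $\hat r/\bar r\to1$ in probability, and (20) transfers this to $r^*$.

If $p=o(\bar r)$, the same estimates give $\sum_{i\le p}|g_i-2|=o(m/n)$ on $\mathcal G$. Since $\Lambda\sim m/n$, we have $a=2-(1+o(1))h$. Moreover, $nh^{3/2}\gg\bar r\gg p+L^2$. Regularity now gives $\nu\sim\frac2{3\pi}nh^{3/2}$ uniformly on $\mathcal G$. By Lemmas 3 and 6, the expected number of points counted by $N_p^+$ with any other value of $\nu$ tends to zero. $\square$

## 6. Ranks Below the Threshold

We bound (8) from below by integrating over configurations in which the $\lambda_i$ nearly coincide.

**Proof of Theorem 3.** The hypotheses give

$$nh^3=p\,(p_c/p)^4\ge pL^8,\qquad mh^2=\frac{m^3}{n^2p^2}\ge p^2L^8,\qquad\kappa\sim m. \tag{21}$$

Fix $\alpha\in(\frac12,\frac34)$ and put $y=\alpha^2h^2$. In this proof, constants may depend on $\alpha$.

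Up to the factor $\mathcal Z_{n-p}/\mathcal Z_n$, the second group is distributed under $\mu$ as the spectrum of a principal submatrix of order $n-p$ of the GOE. Mehta's integral [Meh04] gives $\mathcal Z_l/\mathcal Z_{l-1}=\sqrt2\,(2/n)^{l/2}\,\Gamma(l/2)$. Hence

$$\mathcal Z_{n-p}/\mathcal Z_n\ge e^{np/2-O(p^2)}.$$

By interlacing and Lemma 4, the following holds with probability at least $\frac12$: the counting function of the second group is within $p+L^2$ of that of $n\sigma$, and all its points satisfy $|g_j|\le2+o(y)$. Integration by parts and (21) then give

$$\begin{aligned}\sum_j(2+y-g_j)^{-1}&=n\,(1-\alpha h+o(h)),\\ \sum_j(2+y-g_j)^{-2}&=(1+o(1))\,\frac n{2\alpha h},\\ \sum_j\log(2+y-g_j)&=n\Big(\frac{(2+y)^2}4-\frac12-\frac23\alpha^3h^3+o(h^3)\Big).\end{aligned}$$

Fix such a second group. Put

$$\lambda^\circ=\frac\kappa{np},\qquad t=\frac n{\sum_j(2+y-g_j)^{-1}}=1+\alpha h+o(h).$$

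Restrict each $\lambda_i$ to within $n^{-20}$ of $\lambda^\circ$, and restrict $a$ to within $n^{-20}$ of $2+y-t\lambda^\circ$. Then $t\lambda_i+\omega_j=2+y-g_j+O(n^{-20})$. These points lie in the domain of (8), and $S\ge1$. The numbers $D_{ij}=t\lambda_i/(t\lambda_i+\omega_j)$ of Lemma 2 satisfy

$$\sum D_{ij}=\kappa+o(1),\qquad\sum D_{ij}^2\sim\frac m{2\alpha},\qquad0<D_{ij}\lesssim\frac1h=o(\sqrt m).$$

In particular, $v\sim(1-\frac1{2\alpha})m$.

Apply Cauchy's formula to $\chi_\kappa$ on the circle of radius $t$. For $\theta=O(m^{-1/2})$,

$$\sum\log\big(1+D_{ij}(e^{i\theta}-1)\big)=i\kappa\theta-v\theta^2/2+o(1).$$

By (7) and dominated convergence,

$$\frac{\mathbf EP_q}{\kappa!}=\chi_\kappa=(1+o(1))\frac{t^{-\kappa}\chi(t)}{\sqrt{2\pi v}}.$$

Comparison with (6) shows that $(\mathbf EP_q^2)^{1/2}=O(\mathbf EP_q)$.

We next show that $q$ is positive definite on $\ker B$ with probability tending to one. Let $t'=(1-\epsilon h)t$, with $\epsilon>0$ small and fixed. Then all $t'+q_e$ are positive, and

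$$\sum_e\frac{t'}{t'+q_e}=\sum_eD_e-\epsilon h\sum_e\frac{D_e(1-D_e)}{1-\epsilon hD_e}\le\kappa-chm.$$

Every unit vector $x$ with $\sum q_ex_e^2\le0$ lies in the ellipsoid $\sum(t'+q_e)x_e^2\le t'$. The set of these vectors therefore has Gaussian width $W\le\sqrt{\kappa-chm}$. By Gordon's escape theorem [Gor88], it meets $\ker B$ with probability at most

$$\exp\big(-(\sqrt{\kappa-1}-W)^2/2\big)\le e^{-cmh^2}.$$

The Cauchy–Schwarz inequality now gives $\Phi(q)\ge\chi_\kappa/2$. Thus

$$\Theta\ge c\,m^{-1/2}\,t^{-\kappa}\prod_j(2+y-g_j)^p.$$

The first group lies at $g_i=2+y-(t-1)\lambda^\circ+O(n^{-20})$. Its Gaussian factor is

$$\exp\Big(-\frac{np}4(2+y)^2+\kappa(t-1)+o(mh^2)\Big).$$

Integrating its Vandermonde factor over the allowed values of $\lambda$ and $a$ gives $e^{-O(p^2L)}$. Multiplying all the factors and using (21), we obtain

$$\log\mathbf EN_p^+\ge\kappa(t-1-\log t)-\tfrac23\alpha^3mh^2-o(mh^2)=\Big(\frac{\alpha^2}2-\frac{2\alpha^3}3-o(1)\Big)mh^2.$$

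As $\alpha\downarrow\frac12$, the coefficient tends to $\frac1{24}$. By Theorem 4, the points counted are almost surely strict local minimizers. $\square$

Two questions remain open here: whether a typical instance has many local minimizers when $p\ll p_c$, and whether the threshold $n^{1/4}$ also governs the diagonal constraints of the Max-Cut relaxation.

## References

[AB15] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Math. Programming **149** (2015).

[ABC13] A. Auffinger, G. Ben Arous, and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. **66** (2013).

[AHO97] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming **77** (1997).

[AW09] J.-M. Azaïs and M. Wschebor, *Level sets and extrema of random processes and fields*, Wiley, 2009.

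[BBV16] A. S. Bandeira, N. Boumal, and V. Voroninski, *On the low-rank approach for semidefinite programs arising in synchronization and community detection*, COLT, 2016.

[BH01] E. Brézin and S. Hikami, *Characteristic polynomials of real symmetric random matrices*, Comm. Math. Phys. **223** (2001).

[BM03] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Programming **95** (2003).

[BMP22] P. Bourgade, K. Mody, and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Comm. Math. Phys. **390** (2022).

[BVB20] N. Boumal, V. Voroninski, and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math. **73** (2020).

[EH27] H. Esfandiari and M. Hajiaghayi, *Optimal rank and stability of random semidefinite programs*, arXiv:2612.48601.

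[FL14] Y. V. Fyodorov and P. Le Doussal, *Topology trivialization and large deviations for the minimum in the simplest random optimization*, J. Stat. Phys. **154** (2014).

[Gor88] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$*, Lecture Notes in Math. **1317**, Springer, 1988.

[GP74] V. Guillemin and A. Pollack, *Differential topology*, Prentice-Hall, 1974.

[KR80] S. Karlin and Y. Rinott, *Classes of orderings of measures and related correlation inequalities I*, J. Multivariate Anal. **10** (1980).

[LR10] M. Ledoux and B. Rider, *Small deviations for beta ensembles*, Electron. J. Probab. **15** (2010).

[Meh04] M. L. Mehta, *Random matrices*, third edition, Elsevier, 2004.

[Mil64] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. **15** (1964).

[MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, COLT, 2017.

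[Pat98] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. **23** (1998).

[RW24] F. Rakoto Endor and I. Waldspurger, *Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs*, arXiv:2411.03103.

[WW20] I. Waldspurger and A. Waters, *Rank optimality for the Burer–Monteiro factorization*, SIAM J. Optim. **30** (2020).
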